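# Opportunistic Direct Search with Isotropic Random Directions Has Finite Length on Quasiconvex Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search algorithms can have infinitely many limit points, even on a convex function. We show that this does not happen when the poll directions are drawn independently from a rotation invariant distribution with finite second moment. The algorithm accepts the first trial point that gives simple decrease, and updates its step size by fixed real factors. For every Borel quasiconvex function on $\mathbb R^n$, $n\ge2$, with bounded initial level set, we prove that the expected length of the path is at most a constant times the sum of the diameter of that set and the initial step size. The constant does not depend on the function. The whole sequence of iterates therefore converges almost surely, without a mesh, sufficient decrease, continuity or uniqueness of the minimizer.

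Under the usual condition on the update factors, the limit is stationary if the function is strictly differentiable there. Under the same condition, a Lipschitz gradient is reduced below $\epsilon$ in $O(1/\epsilon)$ expected iterations. These results cover the (1+1) evolution strategy with the one-fifth success rule. Finally, when the directions have a bounded density, a variant with growing poll sets converges almost surely to a single minimizer of any closed convex function with bounded level sets and full-dimensional domain.

**Keywords:** direct search, pattern search, evolution strategies, convergence analysis, quasiconvex functions, finite length

## 1. Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is to be minimized by comparing its values at trial points. Generalized pattern search (GPS) takes these points on a mesh of size $\Delta_k$ and accepts any decrease, however small. For continuously differentiable functions with bounded level sets, Torczon (1997) proves that its iterates satisfy

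$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{1}$$

Audet and Dennis (2003) extend the analysis to non-smooth functions.

Audet (2004) shows that this theory is tight. In his Examples A and B, an irrational parameter keeps $\Delta_k$ away from zero. In his Examples C and D, the iterates have infinitely many limit points. This leaves open which assumptions on the function, and which requirements on the algorithm, would make the sequence itself converge. Convexity is the first assumption to try, and a small change to Example D shows that it is not enough (see Section 6.1).

Steepest descent behaves better. Manselli and Pucci (1991) show that bounded steepest descent curves of quasiconvex functions have finite length. Daniilidis et al. (2015) prove this for all bounded *self-contracted* curves, that is, curves that never move away from any of their later points. Stepanov and Teplitskaya (2017) treat arbitrary norms, and Gupta et al. (2021) bound the length of gradient descent.

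The contribution of this paper is a theorem of the same kind for direct search with simple decrease. We draw the poll directions independently from a rotation invariant distribution and accept the first improvement. When $n\ge2$ and $f$ is Borel and quasiconvex, with bounded initial level set $\mathcal L$, we prove that

$$\mathbb E\sum_{k=0}^\infty\Delta_k\ \le\ K\,(\operatorname{diam}\mathcal L+\Delta_0), \tag{2}$$

where $K$ depends only on $n$ and on the parameters of the algorithm. In particular, the step sizes go to zero and the iterates have a single limit point, almost surely. The behaviors of Examples A to D are all excluded, and no rationality requirement is needed.

Algorithms of this type go back to Matyas (1965), Schumer and Steiglitz (1968) and Rechenberg (1973). Gratton et al. (2015) impose sufficient decrease and prove that (1) holds almost surely when enough directions are polled. Huang and Zhang (2026) study the failure of stationarity when there are too few. With simple decrease and one Gaussian direction, the algorithm is the (1+1) evolution strategy. Glasmachers (2020) analyzes its limit points, and the preprint arXiv:2612.24510 analyzes it on smooth nonconvex functions. Akimoto et al. (2022) prove its linear convergence on a class of functions with a unique minimizer that includes the smooth strongly convex ones. For general smooth convex functions, rates for the function values are known for random line searches (Stich et al., 2013) and for direct search with sufficient decrease (Dodangeh and Vicente, 2016). To our knowledge, convergence of the iterates under simple decrease was not known for this algorithm even on general smooth convex functions.

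The deterministic length theorems do not apply, because the random path is not self-contracted and the fluctuation of a step is as large as its mean. The usual supermartingale argument needs $\sum\Delta_k^2<\infty$, which simple decrease does not directly provide. We show instead that the mean step is an integral of normals to the current level set, and we bound its components by induction on the dimension of a subspace. The idea of paying for length with the decrease of support functions is due to Manselli and Pucci (1991).

Section 2 describes the algorithm and summarizes the results. Section 3 studies individual steps, and Section 4 proves (2). Section 5 concerns the optimality of the limit. Section 6 gives two examples, and Section 7 concludes.

**Notation.** The norm is Euclidean, $B(x,\rho)$ is a closed ball, and $t_+=\max\{t,0\}$. Expectation conditional on everything that precedes iteration $k$ is written $\mathbb E_k$. A function is quasiconvex if its sets $\{f\le t\}$ are convex. Its sets $\{f<t\}$ are then convex as well.

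## 2. Isotropic direct search

### 2.1. The algorithm

An instance is defined by the following parameters.

- A point $x_0$ with $f(x_0)<\infty$, and a step size $\Delta_0>0$.
- A probability distribution $\mu$ on $\mathbb R^n\setminus\{0\}$ that is invariant under orthogonal transformations and has a finite second moment. We scale it so that $\int\|d\|^2\,d\mu=1$.
- An integer $m\ge1$, and a choice between one-sided and two-sided polling. We write $N=2m$.
- Real update factors $0<\theta<1\le\gamma$.

**A basic isotropic direct search algorithm**

- INITIALIZATION: Set $k=0$.
- POLL STEP: Draw $d_1,\dots,d_m$ from $\mu$, independently of each other and of the past. List the directions as $d_1,\dots,d_m$ (one-sided) or as $d_1,-d_1,\dots,d_m,-d_m$ (two-sided). Look for the first listed $d$ with $f(x_k+\Delta_kd)<f(x_k)$.
- PARAMETER UPDATE: If there is one, the iteration is *successful*; set $x_{k+1}=x_k+\Delta_kd$ and $\Delta_{k+1}=\gamma\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. Increase $k$ and return to the POLL step.

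The uniform distribution on the sphere is the usual choice in direct search. One-sided Gaussian polling with $m=1$, $\gamma>1$ and $\theta=\gamma^{-1/4}$ gives the (1+1) evolution strategy with the one-fifth success rule.

The following assumption is in force throughout.

**Assumption A.** *The dimension is $n\ge2$, the function $f$ is Borel measurable and quasiconvex, and $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.*

Summing the update rule shows that, for every $T$,

$$\sum_{k<T}\Delta_k\ \le\ \frac1{1-\theta}\Big(\Delta_0+\gamma\sum_{k<T,\ k\text{ successful}}\Delta_k\Big). \tag{3}$$

### 2.2. Summary of the results

Theorem 4.1 establishes (2) for every instance of the algorithm, under Assumption A alone.

Theorem 5.1 assumes in addition that the step size tends to grow on a linear function. It shows that the limit is stationary if $f$ is strictly differentiable there, and it gives an $O(1/\epsilon)$ complexity bound when the gradient is Lipschitz.

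Theorem 5.2 treats closed convex functions with full-dimensional domain. They may be non-smooth, and infinite outside a feasible region. When $\mu$ has a bounded density, $\gamma=1$ and $m$ grows as the step size is refined, the iterates converge to a minimizer.

The two examples show that convergence can be lost if the random directions are replaced by a fixed pattern, or if the step size is never reduced.

## 3. The geometry of a step

Define

$$S_k=\{x:f(x)<f(x_k)\},\qquad C_k=\overline{\operatorname{conv}}\,(S_k\cup\{x_k\}),\qquad b_k=\mathbb E_k(x_{k+1}-x_k).$$

The set $S_k$ is convex and does not contain $x_k$. The sets $C_k$ are compact and nested. Let $\pi_k$ be the conditional probability that iteration $k$ is successful.

We use standard facts on convex bodies (Schneider, 2014). Almost every boundary point has a unique unit normal, and the integral of this normal over the boundary is zero. Surface area is monotone under inclusion. The points of a body within distance $\beta$ of its boundary have volume at most $\beta$ times its surface area.

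### 3.1. The mean step

**Lemma 3.1.** *There is a seminorm $a_k$ on $\mathbb R^n$, determined by $x_k$ and $\Delta_k$, such that*

$$|b_k^Tv|\le a_k(v)\le N\Delta_k\|v\|\qquad\text{for all } v\in\mathbb R^n, \tag{4}$$

$$a_k(z-x_k)\le b_k^T(z-x_k)+2N\Delta_k^2\qquad\text{for all } z\in C_k. \tag{5}$$

*Moreover, $\mathbb E_k\|x_{k+1}-x_k\|\le N\Delta_k$ and $\mathbb E_k\|x_{k+1}-x_k\|^2\le N\Delta_k^2$.*

**Proof:** Translate so that $x_k=0$. Let $d$ have distribution $\mu$, and let $p$ be the probability that $\Delta_kd\in S_k$. By convexity, $\Delta_kd$ and $-\Delta_kd$ cannot both belong to $S_k$. Hence the distribution of $x_{k+1}$, restricted to $S_k$, is $\lambda$ times that of $\Delta_kd$, where

$$\lambda=\sum_{i=0}^{m-1}(1-p)^i\ \ \text{(one-sided)},\qquad \lambda=2\sum_{i=0}^{m-1}(1-2p)^i\ \ \text{(two-sided)}.$$

We have $1\le\lambda\le N$ and $\pi_k=\lambda p$. The two moment bounds follow.

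Given $\rho=\Delta_k\|d\|$, the point $\Delta_kd$ is uniform on the sphere $\partial B(0,\rho)$. Denote the area of this sphere by $\omega_\rho$, and put

$$G_\rho=\overline{S_k}\cap B(0,\rho),\qquad \Omega_\rho=S_k\cap\partial B(0,\rho),\qquad \Gamma_\rho=\partial G_\rho\setminus\Omega_\rho .$$

If $G_\rho$ has empty interior, then $\Omega_\rho$ has zero area and we take $\Gamma_\rho$ to be empty. Otherwise let $\nu(y)$ be the inner unit normal of $G_\rho$. It equals $-y/\rho$ almost everywhere on $\Omega_\rho$, and its integral over $\partial G_\rho$ vanishes. Thus $\int_{\Omega_\rho}y=\rho\int_{\Gamma_\rho}\nu$, where the integrals are with respect to area. Averaging over $\rho$ gives the first formula below, and the second defines $a_k$:

$$b_k=\lambda\,\mathbb E\Big[\frac\rho{\omega_\rho}\int_{\Gamma_\rho}\nu\Big],\qquad a_k(v)=\lambda\,\mathbb E\Big[\frac\rho{\omega_\rho}\int_{\Gamma_\rho}|\nu^Tv|\Big]. \tag{6}$$

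The area of $\Gamma_\rho$ is at most $\omega_\rho$, which proves (4).

Every $y\in\Gamma_\rho$ is a boundary point of $\overline{S_k}$. A hyperplane supporting $\overline{S_k}$ at $y$ also supports $G_\rho$. So, for almost every such $y$, we have $\nu(y)^Tz\ge\nu(y)^Ty\ge-\rho$ for all $z\in S_k$. The inequality $\nu^Tz\ge-\rho$ also holds at $z=0$, and therefore on $C_k$. It implies $|\nu^Tz|\le\nu^Tz+2\rho$. Substituting in (6) yields (5). □

For a subspace $V$, write $a_k(V)=\max\{a_k(v):v\in V,\ \|v\|\le1\}$. The next lemma says that if $a_k(V)$ is small and success is not unlikely, then $C_k$ is supported at $x_k$ by a hyperplane almost parallel to $V$.

**Lemma 3.2.** *Let $\alpha,\kappa\in\,]0,1[$, and choose $\rho_0\in\,]0,1]$ with $\mu\{\|d\|<\rho_0\}\le\alpha/(2N)$. Put*

$$H=\frac{c_n}{\rho_0\,\kappa^{n-1}}\Big(\frac{2N}\alpha\Big)^{2n},$$

*where $c_n\ge1$ is a suitable constant depending only on $n$. Let $P$ be the orthogonal projection onto a subspace $V$. At each iteration, at least one of the following holds.*

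(a) $\pi_k\Delta_k\le\alpha\Delta_k+Ha_k(V)$.

(b) *There is a unit vector $\nu_0$ with $\|P\nu_0\|\le\kappa$ and $\nu_0^T(z-x_k)\ge0$ for all $z\in C_k$.*

**Proof:** Keep the notation of the previous proof. We may suppose that $\pi_k>\alpha$, so that $p>\alpha/N$. Let $y_0$ be the point of $\overline{S_k}$ nearest to the origin. There is a unit vector $\nu_0$ such that $y_0=\|y_0\|\nu_0$ and $\nu_0^T(z-y_0)\ge0$ on $\overline{S_k}$. When $y_0=0$, this follows from $0\notin S_k$.

If $\|P\nu_0\|\le\kappa$, then (b) holds. Otherwise there is a unit vector $v\in V$ with $\nu_0^Tv>\kappa$. Let $q_\rho=\operatorname{area}(\Omega_\rho)/\omega_\rho$, and let $c$ denote positive constants depending only on $n$. We claim that

$$\frac1{\omega_\rho}\int_{\Gamma_\rho}|\nu^Tv|\ \ge\ c\,\kappa^{n-1}q_\rho^{2n}. \tag{7}$$

By scaling, take $\rho=1$. Drop the subscript and suppose that $q>0$.

The set $\Omega$ lies in a spherical cap of height $t=1-\|y_0\|$. Such a cap has area $O(\sqrt t)$, so $t\ge cq^2$. Also, the band $\{|y^Tv|\le h\}$ of the sphere has area $O(h)$, so $\int_\Omega|y^Tv|\ge cq^2$. Projection of the sphere onto $v^\perp$ is at most two-to-one. Hence the projection of $G$ onto $v^\perp$ has $(n-1)$-dimensional volume at least $cq^2$.

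Now consider the smaller copy $G'=y_0+\frac{\kappa t}8(G-y_0)\subset G$. If $y\in G'$, then $\|y-y_0\|\le\kappa t/4$, and therefore $\nu_0^T(y-\frac t4v-y_0)<0$. The segment from $y$ to $y-\frac t4v$ thus leaves $\overline{S_k}$. It stays within distance $t/2$ of $y_0$, hence in the open unit ball, and so it meets $\Gamma$.

It follows that the projection of $\Gamma$ onto $v^\perp$ contains that of $G'$, whose volume is at least $c(\kappa t)^{n-1}q^2$. By the area formula, $\int_\Gamma|\nu^Tv|$ is at least this volume. This proves (7).

Finally, $\mathbb E[q_\rho\mathbf 1_{\{\|d\|\ge\rho_0\}}]\ge p-\alpha/(2N)\ge\alpha/(2N)$. By (6), (7) and Jensen's inequality, $a_k(v)\ge\Delta_k/H$. So (a) holds. □

### 3.2. The position reached after two successes

A single step of fixed length may land near the boundary of $S_k$ whenever it succeeds. We therefore look at two successes together.

Fix $\beta\in\,]0,1]$. Call iteration $i$ *shallow* if it is successful, there is a next successful iteration $i'$, and

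$$B(x_{i'+1},\beta\Delta_i)\not\subset S_i .$$

Set $Y_i=\Delta_{i'+1}$ if $i$ is shallow, and $Y_i=0$ otherwise.

**Lemma 3.3.** *For each $\alpha\in\,]0,1[$ there is a $\beta\in\,]0,1]$, depending only on $\alpha,n,\mu,m,\theta,\gamma$, such that $\mathbb E_iY_i\le\alpha\Delta_i$ for all $i$. If $\mu$ has a bounded density, one may take $\beta=c(\alpha/N^2)^{(n+1)/2}$, with $c>0$ independent of $\alpha$ and $m$.*

**Proof:** For a convex set $S$, let $S^\beta=\{y\in S:B(y,\beta)\not\subset S\}$. If $i'=i+1+q$, then

$$\Delta_{i'+1}=\gamma^2\theta^q\Delta_i,\qquad x_{i'+1}=x_i+\Delta_i(d+\gamma\theta^qd')\in S_i,$$

where $d$ is listed at iteration $i$ and $d'$ at iteration $i+1+q$. There are at most $N^2$ pairs of positions in these two lists. Each pair holds independent vectors of distribution $\mu$. Therefore

$$\mathbb E_iY_i\le N^2\gamma^2\Delta_i\sum_{q\ge0}\theta^q\sup_{S\text{ convex}}\mathbb P\{d+\gamma\theta^qd'\in S^\beta\}. \tag{8}$$

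The vector $d+\gamma\theta^qd'$ has a density. Indeed, it is rotation invariant. Given $\|d\|$ and $\|d'\|$, its squared norm is a non-constant affine function of the cosine of the angle between $d$ and $d'$, and this cosine has a density because $n\ge2$.

The volume of $S^\beta\cap B(0,R)$ is at most $\beta\omega_R$, whatever the convex set $S$. Each supremum in (8) therefore tends to zero with $\beta$. By dominated convergence, so does the sum.

If $\mu$ has a bounded density, then $d+\gamma\theta^qd'$ has a density with the same bound, and its second moment is at most $1+\gamma^2$. Each supremum is then $O(R^{-2}+\beta R^{n-1})$. Take $R=\beta^{-1/(n+1)}$. □

## 4. Finite length

**Theorem 4.1.** *Under Assumption A, inequality (2) holds with a constant $K$ that depends only on $n,\mu,m,\theta$ and $\gamma$. Consequently*

$$\mathbb E\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le 2mK(\operatorname{diam}\mathcal L+\Delta_0),$$

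*and almost surely $\Delta_k\to0$ and $\{x_k\}$ converges. If $\mu$ has a bounded density, then $K\le c\,m^c$ for some $c$ independent of $m$.*

The theorem is the case $V=\{0\}$ of the following statement. In it, motion along $V$ is unrestricted, but the quantities $a_k(V)$ appear in the bound.

**Proposition 4.2.** *For each $j\in\{0,\dots,n\}$ there is a constant $K_j\ge1$, depending only on $n,\mu,m,\theta,\gamma$, with the following property. Let $V$ be a subspace of dimension $j$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Let $T$ be a bounded stopping time and let $r\ge\Delta_0$. Suppose that*

$$\|Q(z-x_0)\|\le r\qquad\text{whenever } k<T \text{ and } z\in C_0\cap B(x_k,\Delta_k). \tag{9}$$

*Then the quantities*

$$X=\mathbb E\sum_{k<T}\Delta_k,\qquad A=\mathbb E\sum_{k<T}a_k(V)$$

*satisfy $X\le K_j(r+A)$.*

The proof is by downward induction on $j$ and occupies the rest of this section. Both $X$ and $A$ are finite because $T$ is bounded.

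For $j=n$, apply Lemma 3.2 with $\kappa=1/2$ and $\alpha=(1-\theta)/(2\gamma)$. Alternative (b) is impossible since $P=I$. So (3) gives $(1-\theta)X\le r+\gamma(\alpha X+HA)$, and we may take $K_n=2\gamma H/(1-\theta)$.

Now let $j<n$, and suppose that the result holds in dimension $j+1$ with the constant $K'=K_{j+1}$. Define, in this order,

$$\delta=\frac1{(80NK')^2},\qquad \varepsilon=\frac{\delta^2}{312N\gamma K'},\qquad \alpha=\frac{(1-\theta)\varepsilon}{150\gamma K'} . \tag{10}$$

Take $\beta$ from Lemma 3.3 for this $\alpha$, and set

$$\eta=\frac{\beta\varepsilon}{32\gamma^2},\qquad \kappa=\frac{\alpha\beta}{17\gamma^2N}\Big(\frac\eta3\Big)^n. \tag{11}$$

Take $H$ from Lemma 3.2 for these $\alpha$ and $\kappa$.

### 4.1. The width of a level set across $V$

Let $U$ be a maximal $\eta$-separated subset of the unit ball of $V^\perp$. It has at most $(3/\eta)^n$ elements, and every point of that ball is within distance $\eta$ of $U$. Comparing support functions shows that the convex hull of $U$ contains the ball of radius $1-\eta\ge3/4$ in $V^\perp$.

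For $k<T$, let $C_k'=\{z\in C_k:\|Q(z-x_0)\|\le r\}$. These sets are nested, and $x_k\in C_k'$ by (9). For $u\in V^\perp$, define

$$h_k(u)=\max_{z\in C_k'}\big(u^Tz-\kappa\|P(z-x_k)\|\big),\qquad g_k(u)=h_k(u)-u^Tx_k,\qquad w_k=\max_{u\in U}g_k(u).$$

The number $w_k\in[0,2r]$ measures the width of the level set across $V$, as seen from $x_k$. The function $g_k$ is convex, and it lies between $0$ and $w_k$ on the ball of radius $3/4$. Hence

$$g_k\ \text{ is } 4w_k\text{-Lipschitz on }\{u\in V^\perp:\|u\|\le1/2\}. \tag{12}$$

For $s\le t$, let $\ell(s,t)=\sum_{s\le k<t}\|x_{k+1}-x_k\|$. For $s\le t<T$, define the *loss of width*

$$W(s,t)=\sum_{u\in U}\big(h_s(u)-h_t(u)+\kappa\,\ell(s,t)\big).$$

Every term of this sum is non-negative, because $C_t'\subset C_s'$. The function $W$ is additive over adjacent intervals, and it never exceeds

$$W^*=(3/\eta)^n\big(2r+\kappa\,\ell(0,T)\big).$$

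By Lemma 3.1, $\mathbb E\,\ell(0,T)\le NX$. The choice of $\kappa$ thus gives

$$\frac{17\gamma^2}\beta\,\mathbb EW^*\le\frac{2r}\kappa+\alpha X. \tag{13}$$

### 4.2. Long moves

A successful iteration $k<T$ is a *long move* if $\Delta_k\ge\varepsilon w_k$. Let $\Lambda$ be the sum of $\Delta_k$ over all long moves.

**Lemma 4.3.** $\ \mathbb E\Lambda+\mathbb EW^*\le3\alpha X+(2\gamma+2/\kappa)r+HA.$

**Proof:** The first two successes contribute at most $2\gamma r$ to $\Lambda$. The successes at which Lemma 3.2(a) holds contribute at most $\alpha X+HA$ in expectation.

Let $k$ be any other long move, and let $i<i'$ be the two successes that precede it. Then $x_k=x_{i'+1}$ and $\Delta_k\le\Delta_{i'+1}\le\gamma^2\Delta_i$. The moves for which $i$ is shallow contribute at most $\sum_{i<T}Y_i$. By Lemma 3.3, this has expectation at most $\alpha X$.

There remain the moves for which $i$ is not shallow and Lemma 3.2(b) holds. The first property and (9) give

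$$B(x_k,\beta\Delta_k/\gamma^2)\subset C_i'. \tag{14}$$

The second gives $-(Q\nu_0)^T(z-x_k)\le\kappa\|P(z-x_k)\|$ on $C_k$, so that $g_k(-Q\nu_0/3)=0$. Choose $u\in U$ within distance $\eta$ of $-Q\nu_0/3$. Since $\|Q\nu_0\|^2\ge1-\kappa^2$, we have $1/4\le\|u\|\le1/2$. By (12),

$$g_k(u)\le4\eta w_k\le\frac{4\eta\Delta_k}\varepsilon=\frac{\beta\Delta_k}{8\gamma^2}.$$

On the other hand, (14) allows the point $z=x_k+\beta\gamma^{-2}\Delta_k\,u/\|u\|$ in the definition of $h_i(u)$. This yields

$$h_i(u)\ge u^Tx_k+\frac{\beta\Delta_k}{4\gamma^2}-\kappa\,\ell(i,k).$$

It follows that $W(i,k)\ge\beta\Delta_k/(8\gamma^2)$. Each iteration belongs to at most two of the intervals $[i,k[$. These moves therefore contribute at most $16\gamma^2W^*/\beta$. Adding the four contributions and using (13) completes the proof. □

### 4.3. Stages of short steps

We group the iterations with short steps into stages. A stage begins at the first index $s<T$, not belonging to an earlier stage, for which $\Delta_s<\varepsilon w_s$. Write $w=w_s$. The stage consists of the iterations $s\le k<t$, where $t$ is the first index after $s$ at which one of these conditions holds:

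(i) $t=T$;

(ii) iteration $t-1$ is a long move;

(iii) $t<T$ and $W(s,t)+\kappa\,\ell(s,t)\ge\varepsilon w$;

(iv) $\|Q(x_t-x_s)\|\ge\delta w$.

Whether a stage begins or ends at an index is known before that iteration is performed. Every success before $T$ that is outside the stages is a long move.

For $s\le k<t$ and $u\in U$, the failure of (iii) and (iv) implies

$$|h_k(u)-h_s(u)|\le\varepsilon w,\qquad |g_k(u)-g_s(u)|\le2\delta w,\qquad \frac w2\le w_k\le\frac{3w}2 . \tag{15}$$

Either $\Delta_k\le\Delta_s$, or $\Delta_k\le\gamma\Delta_i$ for an earlier success $i$ of the stage, which is not a long move. In both cases

$$\Delta_k\le2\gamma\varepsilon w. \tag{16}$$

Put $X_s=\mathbb E_s\sum_{s\le k<t}\Delta_k$ and $A_s=\mathbb E_s\sum_{s\le k<t}a_k(V)$. The next lemma bounds the displacement across $V$ during a stage. The level set retains points whose projection is close to $Qx_s$, and by (5) the mean step can hardly lead away from them.

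**Lemma 4.4.** $\ w^{-1}\,\mathbb E_s\|Q(x_t-x_s)\|^2\le26N\gamma\varepsilon X_s+A_s/\kappa.$

**Proof:** Fix $s\le k<t$. For $u\in U$, (15) gives

$$h_k(u)-u^Tx_s\ge g_s(u)-\varepsilon w\ge-\varepsilon w.$$

The left-hand side equals $g_k(u)+u^T(x_k-x_s)$. By (12) and (15), it is $7w$-Lipschitz on the ball of radius $1/2$ in $V^\perp$. Since $7\eta\le\varepsilon$, it is at least $-2\varepsilon w$ on the ball of radius $1/4$.

The function $u^T(z-x_s)-\kappa\|P(z-x_k)\|$ is linear in $u$ and concave in $z$. By the minimax theorem, there is a $z\in C_k'$ such that

$$\tfrac14\|Q(z-x_s)\|+\kappa\|P(z-x_k)\|\le2\varepsilon w .$$

Write $Q(x_k-x_s)=(x_k-z)+P(z-x_k)+Q(z-x_s)$. Applying (5) to the first term and (4) to the others gives

$$b_k^TQ(x_k-x_s)\le2N\Delta_k^2+\frac{2\varepsilon w}\kappa\,a_k(V)+8N\varepsilon w\Delta_k .$$

With the second moment bound of Lemma 3.1 and with (16), we obtain

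$$\mathbb E_k\|Q(x_{k+1}-x_s)\|^2-\|Q(x_k-x_s)\|^2\le26N\gamma\varepsilon w\Delta_k+\frac w\kappa\,a_k(V).$$

Sum over the stage and take expectations. □

We now find a direction in $V^\perp$ along which the mean step is almost non-negative throughout the stage. Adding it to $V$ lets us use the induction hypothesis.

**Lemma 4.5.** *Let $F_s$ be the event that the stage ends through* (i), (ii) *or* (iii). *Then*

$$X_s\le12K'\,\mathbb E_s[w\mathbf 1_{F_s}]+\frac{40K'}{\kappa\delta^2}A_s .$$

**Proof:** Choose $e\in U$ with $g_s(e)=w$. For $s\le k<t$, let $z$ attain the maximum in $h_k(e)$, and put $v=Q(z-x_k)$. By (15),

$$e^Tv-\kappa\|P(z-x_k)\|=g_k(e)\ge w/2 .$$

Hence $\|v\|\ge w/2$ and $\|P(z-x_k)\|\le\|v\|/\kappa$. Moreover, every $u\in U$ satisfies

$$(u-e)^Tv\le g_k(u)-g_k(e)\le4\delta w\le8\delta\|v\| .$$

Take $u$ within distance $\eta\le\delta$ of $\hat v=v/\|v\|$. Then $e^T\hat v\ge1-9\delta$, so that $\|e-\hat v\|\le5\sqrt\delta$ and $\|e\|\ge1/2$.

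The function $y\mapsto a_k(y)-b_k^Ty$ is sublinear and at most $2a_k(y)$. Apply it to the decomposition

$$e=(e-\hat v)+\frac{z-x_k}{\|v\|}-\frac{P(z-x_k)}{\|v\|}.$$

By (4), (5) and (16),

$$a_k(e)\le b_k^Te+\big(10N\sqrt\delta+8N\gamma\varepsilon\big)\Delta_k+\frac2\kappa\,a_k(V).$$

The expected sum of $b_k^Te$ over the stage is $\mathbb E_s\,e^T(x_t-x_s)$. This is at most $w+w^{-1}\mathbb E_s\|Q(x_t-x_s)\|^2$. Lemma 4.4 therefore gives

$$\mathbb E_s\sum_{s\le k<t}a_k(e)\le w+\big(10N\sqrt\delta+34N\gamma\varepsilon\big)X_s+\frac3\kappa A_s . \tag{17}$$

Let $V'=V\oplus\mathbb Re$, so that $a_k(V')\le a_k(V)+2a_k(e)$. Conditionally on the history before $s$, the later iterations form a run of the same algorithm from $(x_s,\Delta_s)$, and $t-s$ is a bounded stopping time for that run. We have $\Delta_s\le w$, and $\|Q(x_k-x_s)\|+\Delta_k\le w$ during the stage. The induction hypothesis thus applies to $V'$ with $r=w$. Together with (17), it gives

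$$X_s\le K'\Big(3w+\big(20N\sqrt\delta+68N\gamma\varepsilon\big)X_s+\frac7\kappa A_s\Big).$$

By (10), the coefficient of $X_s$ on the right is at most $1/2$. Hence

$$X_s\le6K'w+14K'A_s/\kappa . \tag{18}$$

Outside $F_s$, condition (iv) holds. Markov's inequality and Lemma 4.4 show that

$$w\le\mathbb E_s[w\mathbf 1_{F_s}]+\delta^{-2}\big(26N\gamma\varepsilon X_s+A_s/\kappa\big).$$

Substitute this in (18). The resulting coefficient of $X_s$ is $156N\gamma\varepsilon K'/\delta^2=1/2$, and the lemma follows. □

### 4.4. Completion of the proofs

**Proof of Proposition 4.2:** At most one stage ends through (i), and it has $w\le2r$. If a stage ends through (ii), then $w\le2\Delta_{t-1}/\varepsilon$ by (15). If it ends through (iii), then $w\le(W(s,t)+\kappa\ell(s,t))/\varepsilon$. The stages are disjoint and $\kappa\ell(0,T)\le W^*$, so

$$\sum_{\text{stages}}w\mathbf 1_{F_s}\le2r+\frac2\varepsilon(\Lambda+W^*).$$

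Every success before $T$ is a long move or belongs to a stage. Summing Lemma 4.5 over the stages therefore gives

$$\mathbb E\sum_{k<T,\ k\text{ successful}}\Delta_k\le24K'r+\frac{25K'}\varepsilon\big(\mathbb E\Lambda+\mathbb EW^*\big)+\frac{40K'}{\kappa\delta^2}A .$$

Insert Lemma 4.3 and use (3). The coefficient of $X$ on the right becomes $75\gamma K'\alpha/((1-\theta)\varepsilon)=1/2$. Hence $X\le K_j(r+A)$ with

$$K_j=\frac{2\gamma}{1-\theta}\Big(1+24K'+\frac{25K'}\varepsilon\Big(2\gamma+\frac2\kappa+H\Big)+\frac{40K'}{\kappa\delta^2}\Big). \tag{19}$$

□

**Proof of Theorem 4.1:** Apply Proposition 4.2 with $V=\{0\}$, $r=\operatorname{diam}\mathcal L+\Delta_0$ and a constant $T$. Then (9) holds and $A=0$. Letting $T\to\infty$ proves (2) with $K=K_0$. The bound on the length follows from Lemma 3.1. Both series are then finite almost surely, which gives the two limits.

Suppose that $\mu$ has a bounded density. Then $\rho_0$ in Lemma 3.2 may be taken proportional to $\alpha/N$, and $\beta$ is given by the formula of Lemma 3.3. So $K_n$ is polynomially bounded in $N$. By (10), (11) and (19), $K_j$ is at most a constant times a fixed power of $NK_{j+1}$. After $n$ steps, $K_0$ is still polynomially bounded in $N$. □

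## 5. Optimality of the limit point

### 5.1. Differentiable functions

On a non-constant linear function, an iteration succeeds with probability $\bar\pi=1-2^{-m}$ under one-sided polling and $\bar\pi=1$ under two-sided polling. We require the step size to grow in that situation:

$$\gamma^{\bar\pi}\,\theta^{1-\bar\pi}>1. \tag{20}$$

This is the threshold that appears in Gratton et al. (2015). It holds for the one-fifth success rule, and for two-sided polling with any $\gamma>1$.

Recall that strict differentiability at $\hat x$ implies that $(f(y+td)-f(y))/t\to\nabla f(\hat x)^Td$ for every $d$, as $y\to\hat x$ and $t\downarrow0$.

**Theorem 5.1.** *Suppose that Assumption A and (20) hold, and let $\hat x=\lim x_k$.*

(a) *Almost surely, if $f$ is strictly differentiable at $\hat x$, then $\nabla f(\hat x)=0$. In particular, if $f$ is convex and continuously differentiable, the iterates converge almost surely to a minimizer.*

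(b) *Suppose that $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and let $T_\epsilon$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$. For $0<\epsilon\le L\Delta_0/\gamma$,*

$$\mathbb ET_\epsilon\le\frac{c\,L(\operatorname{diam}\mathcal L+\Delta_0)}\epsilon,$$

*where $c$ depends only on $n,\mu,m,\theta,\gamma$.*

**Proof:** (a) The increments of $\log\Delta_k$ are bounded, with conditional mean $\pi_k\log\gamma+(1-\pi_k)\log\theta$. By the strong law for bounded martingale differences, almost surely the averages of the increments and of their conditional means differ by $o(1)$.

Consider such a realization on which also $x_k\to\hat x$ and $\Delta_k\to0$. Suppose that $f$ is strictly differentiable at $\hat x$ with non-zero gradient. By dominated convergence, the success probability of a single direction tends to $1/2$, so $\pi_k\to\bar\pi$. By (20), $k^{-1}\log\Delta_k$ then has a positive limit. This contradicts $\Delta_k\to0$.

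(b) A direction $d$ succeeds if $\nabla f(x_k)^Td+L\Delta_k\|d\|^2/2<0$. By rotation invariance and (20), there are $t_0\in\,]0,1]$ and $\chi>0$, independent of $f$, such that

$$\mathbb E_k\log(\Delta_{k+1}/\Delta_k)\ge\chi\qquad\text{whenever } L\Delta_k\le t_0\|\nabla f(x_k)\| .$$

Let $\bar\Delta=t_0\epsilon/L$ and $Z_k=(\log(\gamma\bar\Delta/\Delta_k))_+$, so that $Z_0=0$. If $k<T_\epsilon$ and $\Delta_k\le\bar\Delta$, then $\mathbb E_kZ_{k+1}\le Z_k-\chi$. In all cases $Z_{k+1}\le Z_k+\log(1/\theta)$. Sum up to $\min\{T_\epsilon,T\}$ and let $T\to\infty$ to obtain

$$\chi\,\mathbb ET_\epsilon\le\big(\chi+\log(1/\theta)\big)\,\mathbb E\,\#\{k:\Delta_k>\bar\Delta\}.$$

By (2), the last expectation is at most $K(\operatorname{diam}\mathcal L+\Delta_0)/\bar\Delta$. □

The order $1/\epsilon$ is the one obtained by Dodangeh and Vicente (2016) under convexity and sufficient decrease. Here it holds under quasiconvexity and simple decrease, although with a much larger constant.

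### 5.2. Non-smooth convex functions

At a kink, or on the boundary of the domain, descent directions can be rare. We therefore let the poll set grow. Consider the variant with $\gamma=1$ that uses

$$m_j=(j+1)^2$$

in place of $m$ while the step size equals $\theta^j\Delta_0$. We call these iterations *level $j$*.

**Theorem 5.2.** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous. Suppose that $\mathcal L$ is bounded, that the domain of $f$ has non-empty interior, and that $\mu$ has a bounded density. Then the iterates of the above variant converge almost surely to a minimizer of $f$.*

**Proof:** Level $j$ is the initial part of a run of the basic algorithm with $m=m_j$, started in $\mathcal L$. By Theorem 4.1, its number $n_j$ of iterations satisfies

$$\mathbb En_j\le c\,(j+1)^c\,\theta^{-j} \tag{21}$$

for some $c$ independent of $j$. In particular, every level ends almost surely.

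We first show that $f(x_k)$ tends to the minimum value $f^*$. Fix $\epsilon>0$. The set $\{f<f^*+\epsilon\}$ contains a ball $B(y,\rho)$. To see this, move slightly from a minimizer toward an interior point of the domain, and use the continuity of $f$ in the interior.

Suppose that $f(x_k)\ge f^*+\epsilon$. By convexity, every non-zero step of length at most $\rho/2$ that points toward $B(y,\rho/2)$ is successful. Since $\mathcal L$ is bounded, these directions fill a solid angle bounded away from zero. Also, $\mu\{\|d\|\le2\}\ge3/4$. So once $\Delta_k\le\rho/4$, each direction succeeds with probability at least some $p_\epsilon>0$.

For large $j$, the probability that level $j$ ends at a value of at least $f^*+\epsilon$ is therefore at most $(1-p_\epsilon)^{m_j}\,\mathbb En_j$. This tends to zero by (21). As the values are monotone, $f(x_k)\to f^*$ almost surely. By lower semicontinuity, every limit point is a minimizer.

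Now let $z$ be a minimizer. Either $z\in S_k$, or $S_k$ is empty and the iterate does not move. In both cases Lemma 3.1 gives, at level $j$,

$$\mathbb E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2+10\,m_j\theta^{2j}\Delta_0^2 .$$

By (21), the last terms have a finite expected sum over all iterations.

We conclude with the standard quasi-Fejér argument. If $Z_k$ and $e_k$ are non-negative and adapted, with $\mathbb E_kZ_{k+1}\le Z_k+e_k$ and $\sum e_k<\infty$ almost surely, then $Z_k$ converges almost surely (Robbins and Siegmund, 1971). Thus, almost surely, $\|x_k-z\|$ converges for every $z$ in a countable dense set of minimizers, and hence for every minimizer. Taking for $z$ a limit point of the bounded sequence $\{x_k\}$ shows that $x_k\to z$. □

The variant uses only comparisons. It needs no Lipschitz constant and no description of the feasible region.

## 6. Two examples

### 6.1. A fixed pattern

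Example D of Audet (2004) uses the function $(\xi^2+1)\zeta^2$ on the half-plane $\zeta\ge0$. Although it is described there as convex, it is not convex where $\xi^2>1/3$, and its level sets are unbounded. The following variant keeps the mechanism of that example and satisfies the hypotheses on $f$ in Theorem 5.2:

$$f(\xi,\zeta)=\frac{(\zeta_+)^2}{4-\xi}+\frac{((-\zeta)_+)^2}{4+\xi}+\big((|\xi|-1)_+\big)^2\quad\text{if }|\xi|\le2,\qquad f=\infty\ \text{ otherwise.}$$

The first two terms are perspectives of convex functions, so $f$ is convex. Take $x_0=(0,\frac23)^T$. The level set $\mathcal L$ lies in $[-\frac43,\frac43]\times[-1,1]$, and $f$ is continuously differentiable near it.

Consider any GPS instance with $\Delta_0=1$ that polls the four coordinate directions, halves $\Delta_k$ when none of them improves $f$, and never increases it. The poll order is arbitrary, and any finite SEARCH on the mesh $x_0+\Delta_k\mathbb Z^2$ is allowed.

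**Proposition 6.1.** *The iterates of every such instance fail to converge.*

**Proof:** Each mesh has finitely many points in $\mathcal L$. So for each $\Delta=2^{-j}$ there is an iterate $(\xi,\zeta)$ that no poll point improves. Here $\xi\in\Delta\mathbb Z$ and $\zeta\in(-1)^{j+1}\Delta/3+\Delta\mathbb Z$.

If $|\zeta|>\Delta$, a vertical step toward the axis improves $f$. If $|\zeta|=2\Delta/3$, a step across the axis lowers the sum of the first two terms from at least $\Delta^2/12$ to at most $\Delta^2/24$. Hence $\zeta=(-1)^{j+1}\Delta/3$.

If $\zeta>0$ and $\xi>-1$, a step to the left improves $f$. If $\zeta<0$ and $\xi<1$, a step to the right does. Therefore $\xi\ge1$ for even $j$, and $\xi\le-1$ for odd $j$. □

### 6.2. A fixed step size

Isotropy alone is not enough. Let $f$ be the distance to the segment $[-1,1]\times\{0\}$ in $\mathbb R^2$, and let $x_0=(0,1)^T$. Use one Gaussian direction per iteration, with $\theta=\gamma=1$.

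**Proposition 6.2.** *Almost surely, the iterates fail to converge.*

**Proof:** Almost surely no trial point lies on the segment, so every incumbent is eventually replaced. The new incumbent has a Gaussian distribution conditioned on $S_k$. The ratio between the largest and smallest values of its density on $S_k$ is bounded uniformly in $k$, since $\mathcal L$ is bounded and the step size is constant.

Each of the regions $\xi>1/2$ and $\xi<-1/2$ contains at least a quarter of the area of $S_k$. Each therefore receives the new incumbent with conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma, both are visited infinitely often. □

## 7. Discussion

The examples of Audet (2004) show that stronger conclusions for pattern search require more from the function or more from the algorithm. We have identified a combination that suffices. On a Borel quasiconvex function with bounded initial level set, opportunistic polling along independent isotropic directions, with the usual step size update, produces a path of finite expected length. The limit is stationary, or a minimizer, under the additional hypotheses of Section 5. A linear change of variables extends these results to directions $Gd$, where $G$ is any fixed non-singular matrix.

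The constant $K$ is uniform over the whole class of functions, but it is very large. Each step of the induction raises it to a power depending on $n$. Theorem 5.1(b) should thus be read as a statement about the order in $\epsilon$, and we do not know the true dependence on the dimension.

The proof rests on formula (6), which uses both the independence of the directions and the acceptance of the first improvement. It does not cover the selection of the best of several independent trial points, polling along a random orthogonal basis, or adaptation of the covariance. One question left open is the following: *does direct search with complete polling along a uniformly random orthogonal basis converge on every smooth convex function with bounded level sets?*
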